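\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathrm{N}}
\newcommand{\vd}{v_{\mathrm{diag}}}
\newcommand{\ve}{v_{\mathrm{eig}}}

\title{The Computational Price of Correlated Random Effects in Sparse Linear Mixed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scalable methods for selecting fixed and random effects take the random effects to be uncorrelated. This paper shows that the restriction marks a computational boundary. We study Gaussian linear mixed models with $m$ clusters of size $n$ and $p$ Gaussian predictors with an unknown, well-conditioned covariance. At most $s$ predictors are active, $m\gtrsim\log p$, and $mn\gtrsim(s+\log p)\log p$. The effects may be arbitrarily large relative to the noise. When the random effect covariance is diagonal, we give a polynomial-time estimator of the fixed effects. For $s\le\sqrt p$ it matches the minimax rate of an oracle that knows this covariance, up to constant factors in the error and in the cluster size. Under explicit signal conditions and for $n\ge2$, the method also classifies every predictor as null, fixed, or random. Correlation changes the picture. Take independent predictors, a covariance of rank three, and $n$ above a constant. Once $mn\gtrsim s\log^2(mnp)$, exhaustive search estimates a purely fixed effect with an error that vanishes with the noise. Yet for $p\ge s^2$, statistical query algorithms need $\exp\{\Omega(s/(n\sqrt m))\}$ queries to beat an error that does not vanish. For independent predictors and bounded rank, a polynomial-time method removes this unbounded gap when $s$ is below $n\sqrt m$ by logarithmic factors and $m$ exceeds a polylogarithmic minimum.
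\end{abstract}

\section{Introduction}

Linear mixed models (LMMs) describe clustered data by allowing regression coefficients to vary between clusters. With $m$ clusters of size $n$ and $p$ candidate predictors, the model is
\begin{equation}
\label{eq:lmm}
y_i=X_i(\beta+u_i)+\varepsilon_i,\qquad u_i\sim\Nor(0,\Gamma),\qquad\varepsilon_i\sim\Nor(0,\sigma^2I),\qquad i=1,\dots,m.
\end{equation}
Write $N=mn$ and $\gamma_k=\Gamma_{kk}$. Predictor $k$ is \emph{null} if $\beta_k=\gamma_k=0$, \emph{fixed} if $\beta_k\ne0=\gamma_k$, and \emph{random} if $\gamma_k>0$. We assume that $\beta$ has at most $s$ nonzeros and that the model is hierarchical, so $\beta_k=0$ implies $\gamma_k=0$.

\citet{Thompson2025} fit this model with ten thousand predictors using an $\ell_0$ penalized likelihood. They require $\Gamma$ to be diagonal. In their survey, no method that selects random effects under an unrestricted $\Gamma$ goes beyond hundreds of predictors. Their statistical guarantee concerns a global minimizer, which their algorithms are not shown to reach. Two questions follow. When $\Gamma$ is diagonal, can a fast method be as accurate as any method? And is diagonality only a convenience, which a better algorithm could remove?

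Random effects act as noise for the fixed effects, but this noise can be projected out within each cluster if it lies along sufficiently few known directions. What is left depends on which directions are available. Let $\gamma_{(1)}\ge\gamma_{(2)}\ge\cdots$ be the ordered variances and $\lambda_1(\Gamma)\ge\lambda_2(\Gamma)\ge\cdots$ the eigenvalues. Define the two \emph{noise levels}
\begin{equation}
\label{eq:levels}
\vd(h)=\sigma^2+\sum_{j>h}\gamma_{(j)},\qquad\ve(h)=\sigma^2+\sum_{j>h}\lambda_j(\Gamma).
\end{equation}
The first remains after removing $h$ predictors, and the second after removing $h$ arbitrary directions. We always have $\ve\le\vd$, with equality when $\Gamma$ is diagonal.

We show that the level $\vd$ is attainable in polynomial time for every $\Gamma$, and that no method improves on $\ve$, with $h$ of order $n$ in both statements. This answers the first question. We then show that a broad class of efficient algorithms cannot attain $\ve$ for correlated random effects, although exhaustive search can. The resulting loss is unbounded even with $m$, $n$, $p$, and $s$ held fixed. Table~\ref{tab:summary} collects the results.

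\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Covariance $\Gamma$ & Any method & Efficient methods & Theorems\\
\midrule
Diagonal & at least $\vd(8n)$ & at most $\vd(c_0n)$ & \ref{thm:est}--\ref{thm:lower}\\
Rank three, $s\gg n\sqrt m$ & $\sigma^2$ & bounded away from $0$ as $\sigma\to0$ & \ref{thm:exh}, \ref{thm:sq}\\
Bounded rank, $s\ll n\sqrt m$ & $\sigma^2$ & $\sigma^2$ & \ref{thm:above}\\
\bottomrule
\end{tabular}
\caption{Attainable noise levels, up to constants and under the sample size conditions of the theorems. The last two rows concern independent predictors, and $\gg$ and $\ll$ hide logarithmic factors. The lower bound in the second row is for statistical query algorithms.}
\label{tab:summary}
\end{table}

Earlier rates for sparse fixed effects take the predictors with random effects as given \citep{Schelldorfer2011,Li2022}, or use a proxy covariance that does not adapt to the variances \citep{Yue2024}. The case $\beta=0$ is joint support recovery \citep{Obozinski2011}. There, \citet{Ramesh2021} showed that about $(s/n)^2\log p$ clusters are necessary and sufficient for independent predictors, equal variances, and $n<s/2$. With unequal variances their bound grows with the squared ratio of the largest to the smallest. Theorems~\ref{thm:est} and \ref{thm:sel} need no bound on that ratio.

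Gaps between $s$ and $s^2$ samples are known for sparse principal components \citep{Berthet2013} and for regression on ill-conditioned designs \citep{Buhai2024,Kelner2024}. The closest results concern mixtures of sparse regressions \citep{Fan2018,Brennan2020,Arpino2023}, which resemble \eqref{eq:lmm} with $n=1$. Our barrier arises in the ordinary Gaussian LMM with independent predictors. It tracks the cluster size, and it affects a coefficient that has no random effect of its own.

Section~\ref{sec:alg} presents the algorithms and Section~\ref{sec:stat} their guarantees. Section~\ref{sec:corr} treats correlated random effects, and Section~\ref{sec:end} concludes. Proofs are in the appendices.

\section{Algorithmic Framework}
\label{sec:alg}

The algorithms are given $s$ and a bound $\kappa$ on the conditioning of the predictors. They know nothing about $\Gamma$ or $\sigma^2$. The tuning constants $c_0$ and $A_0,\dots,A_4$ depend only on $\kappa$. We divide the clusters into four batches of equal size, up to rounding.

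\subsection{Forward Selection}

For $F,H\subseteq\{1,\dots,p\}$, let $R(F,H)$ be the residual sum of squares of the least squares fit with a common slope for each predictor in $F$ and cluster-specific slopes for each predictor in $H$. Put $h=\min(s,\lfloor c_0n\rfloor)$, where $c_0=\min\{1/45,\,1/(4A_0+4)\}$.

\begin{algo}[Forward selection, batch 1]
\label{alg:fs}
Start from $F=H=\emptyset$. Adding a predictor to $F$ costs $1/s$. Adding one to $H$ costs $1/h$ and is not allowed if $h=0$. Repeatedly make the addition with the largest decrease in $R$ per unit cost. Stop when the total cost exceeds $A_0$ or no addition remains. Return $H$ and the mean squared residual $\hat v$.
\end{algo}

The output satisfies $|H|\le(A_0+1)h\le n/4$. The set $H$ need not be the set of random predictors. Its purpose is to absorb enough of their variance.

\subsection{Projection and Refitting}

For a subspace $U\subseteq\R^p$, let the columns of $Q_i$ be an orthonormal basis of $(X_iU)^\perp$. To \emph{project out} $U$ is to replace $(y_i,X_i)$ by $(\tilde y_i,Z_i)=(Q_i^\top y_i,Q_i^\top X_i)$. We write $(\tilde y,Z)$ for the stacked data and identify a set of predictors with its coordinate subspace.

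\begin{algo}[Estimation, batch 2]
\label{alg:est}
Take $U=H$.
\begin{enumerate}
\item Retain the clusters in which $\|X_ia\|^2\ge n\|a\|^2/(16\kappa)$ for all $a\in U$, and project out $U$.
\item Let $\hat b$ minimize $\|\tilde y-Zb\|^2+A_1\sqrt{N\hat v\log p}\,\|b\|_1$.
\item In each retained cluster, let $\hat g_i$ minimize $\|y_i-X_i(\hat b+g)\|^2$ over $g\in U$. Return $\hat\beta$, the average of the vectors $\hat b+\hat g_i$.
\end{enumerate}
\end{algo}

\subsection{Local Search and Effect Types}

Fix an error level $\eta\in[1/p,1/2]$ and put $\ell=\log(s/\eta)$.

\begin{algo}[Selection, batches 2--4]
\label{alg:sel}
Put $\lambda=A_2\hat v\log p$.
\begin{enumerate}
\item Project out $H$ in every cluster of batch 2 and compute $\hat b$ as above. Let $T\subseteq H^c$ index its $s$ largest entries in magnitude. Add a predictor to $T$ if this lowers the residual sum of squares of $\tilde y$ on $Z_T$ by more than $\lambda$. Delete one if this raises it by less than $\lambda/2$. Repeat until neither move is available.
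\item For $k\in T\cup H$, let $b_k$ be the coefficient of predictor $k$ in the batch 2 fit with common slopes on $T\cup\{k\}$ and cluster-specific slopes on $H\setminus\{k\}$. Put $\hat S=T\cup\{k\in H:b_k^2\ge A_3\hat v\log p/N\}$. Declare the other predictors null and set their $b_k$ to zero.
\item For $k\in\hat S$, regress predictor $k$ on the rest of $\hat S$ in batch 3. Write the residual as $Xa$, where $a_k=1$.
\item In batch 4, project out $(H\cap\hat S)\setminus\{k\}$. In each cluster, average the entrywise product of $Z_ia$ and $\tilde y_i-Z_ib$ over each of two equal halves of the rows, and multiply the two averages. Let $\hat\mu_k$ be the median of the means of these numbers over $\lceil8\ell\rceil$ groups of clusters. Declare $k$ random if $\hat\mu_k>A_4(\hat v/n)\sqrt{\ell/m}$, and fixed otherwise.
\end{enumerate}
\end{algo}

\subsection{Computational Complexity}

Algorithm~\ref{alg:fs} makes $O(s)$ additions, whatever the size of the effects. Each compares at most $2p$ least squares fits. The local search may be stopped after $4s$ moves, since on the event of Theorem~\ref{thm:sel} it has terminated by then. The remaining work consists of two lasso problems and polynomially many least squares fits.

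\section{Statistical Guarantees}
\label{sec:stat}

\subsection{Setup}

The data follow \eqref{eq:lmm} with $\sigma>0$, $p\ge3$, and all $X_i$, $u_i$, and $\varepsilon_i$ independent. The set $S=\operatorname{Supp}(\beta)$ has at most $s$ elements, where $1\le s\le p$, and $\gamma_k=0$ outside $S$. The rows of the $X_i$ are independent $\Nor(0,\Sigma)$ vectors with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. Constants $c$ and $C$, and those implicit in $\lesssim$, depend only on $\kappa$ unless stated otherwise. The upper bounds assume, for a sufficiently large $C_0$, that
\begin{equation}
\label{eq:size}
m\ge C_0\log p,\qquad N\ge C_0(s+\log p)\log p.
\end{equation}
Both $m$ and $n$ may be much smaller than $s$. For a noise level $v$, define the loss
\[
L_v(\hat\beta)=\sum_{k=1}^p\frac{(\hat\beta_k-\beta_k)^2}{v+n\gamma_k}.
\]
The term $n\gamma_k$ allows for the error $\gamma_k/m$ that would remain even if every $\beta+u_i$ were observed. The bound $L_v\lesssim s\log p/N$ implies that the null and fixed coefficients are estimated as well as in a sparse linear model with noise variance $v$.

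\subsection{Results}

\begin{theorem}
\label{thm:est}
Assume \eqref{eq:size}, let $\Gamma$ be any covariance allowed by the setup, and put $v=\vd(c_0n)$. With probability at least $1-C/p$, the output of Algorithm~\ref{alg:est} satisfies $L_v(\hat\beta)\le Cs\log p/N$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:est}.\end{proof}

For example, up to $c_0n$ random effects of any size and unknown location inflate the error bound for the other coefficients by only a constant factor.

\begin{theorem}
\label{thm:sel}
In the setting of Theorem~\ref{thm:est}, let $n\ge2$. Suppose that, for a sufficiently large $C$ and every $k\in S$,
\begin{equation}
\label{eq:signal}
\beta_k^2\ge C\left(\frac{v\log p}{N}+\frac{\gamma_k\ell}{m}\right),\qquad\text{and either}\quad\gamma_k=0\quad\text{or}\quad\gamma_k\ge C\,\frac vn\sqrt{\frac\ell m}.
\end{equation}
Then, with probability at least $1-C\eta$, Algorithm~\ref{alg:sel} classifies every predictor correctly as null, fixed, or random, and $b$ has the same signs as $\beta$.
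\end{theorem}
\begin{proof}See Appendix~\ref{app:sel}.\end{proof}

The threshold for a variance involves $\log s$ in place of $\log p$. This is the benefit of the hierarchy. The next result gives lower bounds for each individual $\Gamma$.

\begin{theorem}
\label{thm:lower}
Let $p\ge C$ and $2\le s\le\sqrt p$. Fix a model $(\beta^0,\Gamma,\sigma^2,\Sigma)$ as in the setup with $\|\beta^0\|_0\le s/2$, and put $v=\ve(8n)$. For all $m$ and $n$, the following hold for every procedure, even one that is given this model.
\begin{enumerate}
\item[(a)] There is an $s$-sparse $\beta$, equal to $\beta^0$ on the support of $\beta^0$, under which $\sum_{k:\gamma_k=0}(\hat\beta_k-\beta_k)^2\ge cvs\log p/N$ with probability at least $1/2$.
\item[(b)] Suppose a uniformly chosen null predictor receives the fixed effect $(cv\log p/N)^{1/2}$. The procedure identifies it with probability at most $1/2$.
\item[(c)] Suppose there are $q\ge8$ fixed predictors, and a uniformly chosen one receives an independent random effect of variance $c(v/n)\sqrt{\log q/m}$. The procedure identifies it with probability at most $1/2$.
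\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

When $\Gamma$ is diagonal, Theorem~\ref{thm:est} with clusters of size $\lceil8n/c_0\rceil$ therefore matches the oracle lower bound for clusters of size $n$. Both terms involving $v$ in \eqref{eq:signal} are sharp in the same sense, the second when $\log q\asymp\ell$. The remaining term is needed, apart from the factor $\ell$, to learn the sign of $\beta_k$ even from the vectors $\beta+u_i$. No enlargement of the clusters is needed if $\vd(c_0n)\lesssim\vd(8n)$. This holds, for instance, with at most $c_0n$ random effects or with at least $16n$ of comparable variance.

\section{Correlated Random Effects}
\label{sec:corr}

\subsection{Exhaustive Search}

For an unrestricted $\Gamma$, the ratio $\vd/\ve$ can be arbitrarily large. The eigenvalue level is attainable if computation is free.

\begin{theorem}
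\label{thm:exh}
Assume \eqref{eq:size}. Let $1\le r\le cn$, $m\ge Cr$, and $N\ge Crs\log^2(Np)$, and put $v=\ve(r)$. There is an estimator, given $(s,r,v,\kappa)$, that satisfies $L_v(\hat\beta)\le Cs\log p/N$ with probability at least $1-C/p$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:exh}.\end{proof}

\subsection{A Computational Barrier}

We use the statistical query model of \citet{Feldman2017}, with one cluster as the unit of observation. A query is a measurable function $\phi(X_i,y_i)\in[0,1]$. If its expectation is $\pi$, the oracle $\mathrm{VSTAT}(m)$ may return any number within $\max\{1/m,\sqrt{\pi(1-\pi)/m}\}$ of $\pi$. This is the accuracy of an average over $m$ clusters. Queries may be adaptive and randomized, and the computation between them is unrestricted. The model is an idealization of methods that use the data through sums over clusters, such as likelihood, gradient, and EM updates.

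\begin{theorem}
\label{thm:sq}
There are universal constants $c,C>0$ with the following property. Let $q\ge Cn\sqrt m$, $s=3q+1$, $p\ge3q^2+1$, $\Sigma=I$, and $\theta=1/(30\sqrt N)$. There is a distribution on hierarchical $s$-sparse pairs $(\beta,\Gamma)$ under which $\Gamma$ is a projection of rank three, $\gamma_1=0$, and $\beta_1$ is uniform on $\{0,\theta\}$, such that the following holds for every $\sigma>0$. Against a suitable $\mathrm{VSTAT}(m)$ oracle, any algorithm making $M$ queries identifies $\beta_1$ with probability at most
\[
\frac12+M\exp\left(-\frac{cq}{n\sqrt m}\right).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:sq}.\end{proof}

To see the gap, fix a large $n$ and take $m=\lceil q^{3/2}\rceil$ and $p=3q^2+1$, with $q$ large. Theorem~\ref{thm:exh} gives $(\hat\beta_1-\beta_1)^2\lesssim\sigma^2s\log p/N$. Theorem~\ref{thm:est} gives the same bound in polynomial time for a diagonal $\Gamma$ with the same eigenvalues. For the correlated $\Gamma$, polynomially many queries leave a squared error of at least $1/(3600N)$ with probability $1/2-o(1)$. The ratio of the two errors diverges as $\sigma\to0$.

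\subsection{Location of the Threshold}

The scale $s\approx n\sqrt m$ in Theorem~\ref{thm:sq} is correct up to logarithms of $p$ and of the signal-to-noise ratio.

\begin{theorem}
\label{thm:above}
Let $\Sigma=I$, $\operatorname{rank}(\Gamma)\le r$, and $n\ge C$, where constants now depend only on $r$. Suppose $s$, $r$, $\sigma^2$, and a number $t_0\ge\sigma^2+\tr\Gamma+\|\beta\|^2$ are given, and put $T=\lceil\log_2(2t_0/\sigma^2)\rceil$. If
\[
m\ge CT\,(1+s^2/n^2)\log^2(pT),
\]
then a polynomial-time estimator satisfies $L_{\sigma^2}(\hat\beta)\le Cs\log p/N$ with probability at least $1-C/p$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:above}.\end{proof}

\section{Concluding Remarks}
\label{sec:end}

With uncorrelated random effects, forward selection and local search achieve oracle accuracy at any signal-to-noise ratio, up to constant factors in the error and the cluster size. With correlated random effects, three factors suffice to separate statistical query algorithms from exhaustive search by an unbounded ratio. This gives a computational reason for the diagonal restriction of \citet{Thompson2025}.

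Our guarantees concern the algorithms above and not the penalized likelihood estimator of that paper. They assume equal cluster sizes and well-conditioned Gaussian predictors. The barrier is proved in a restricted model of computation, and it uses random predictors whose fixed effects are too weak to reveal them. Under \eqref{eq:signal}, Theorem~\ref{thm:sel} shows that selection remains tractable for any $\Gamma$. The threshold for covariances of growing rank is left open.

\appendix

\section{Preliminary Lemmas}
\label{app:prelim}

In the proofs of the upper bounds, $m$ and $N$ refer to the batch in use, which changes only constants. We condition on earlier batches. Put $w_i=\beta+u_i$. An event is \emph{likely} if it fails with probability at most $C/p^2$. Treating $m\le p^3$ and $m>p^3$ separately, \eqref{eq:size} gives
\begin{equation}
\label{eq:size2}
N\gtrsim(s+\log p)\log(mp).
\end{equation}
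We use the following standard bounds. Each holds with probability at least $1-2e^{-x}$ \citep{Laurent2000,Vershynin2018,Lugosi2019}.
\begin{enumerate}
\item[(T1)] A centered Gaussian vector with covariance $D$ has squared norm at most $2\tr D+3x\|D\|$.
\item[(T2)] For $a\ge b$, the singular values of a standard Gaussian $a\times b$ matrix are within $\sqrt b+\sqrt{2x}$ of $\sqrt a$.
\item[(T3)] Consider a sum of independent terms, each a product of two centered jointly Gaussian variables whose standard deviations have product $t_j$. It is within $C\{(x\sum_jt_j^2)^{1/2}+x\max_jt_j\}$ of its mean.
\item[(T4)] For $g\sim\Nor(0,I)$, $|g^\top Dg-\tr D|\lesssim\sqrt x\|D\|_F+x\|D\|$.
\item[(T5)] For $a$ independent points and a class of sets of VC dimension $d$, the number of points in every set is within $C\sqrt{a(d+x)}$ of its mean.
\item[(T6)] For $m\ge Cx$ independent copies of $Y$ and $x\ge\log2$, the median of $\lceil8x\rceil$ group means is within $C(x\E Y^2/m)^{1/2}$ of $\E Y$.
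\end{enumerate}
By (T1), for any fixed $D\succeq0$ it is likely that
\begin{equation}
\label{eq:u}
\frac1m\sum_iu_i^\top Du_i\le3\tr(D\Gamma),\qquad\max_iu_i^\top Du_i\lesssim\tr(D\Gamma)\log(mp).
\end{equation}
The same is true simultaneously for any $p$ fixed matrices. We also use that every Gaussian variable $Y$, centered or not, satisfies
\begin{equation}
\label{eq:small}
\Pr(Y^2\ge\E Y^2/100)\ge3/4.
\end{equation}

\paragraph{Projected Data}
Fix a subspace $U$ of dimension at most $n/4$. Let $\Pi$ be the projection onto $U$ that is orthogonal in the inner product defined by $\Sigma$. Put
\[
\Sigma_U=(I-\Pi)^\top\Sigma(I-\Pi),\qquad\|a\|_U^2=a^\top\Sigma_Ua,\qquad v(U)=\sigma^2+\tr(\Sigma_U\Gamma).
\]
Then $\|a\|_U^2\le\kappa\dist^2(a,U)$. The matrices $X_i\Pi$ and $X_i(I-\Pi)$ are independent, and $Q_i$ is a function of the first. Hence, given the $X_i\Pi$ and the $u_i$,
\[
\tilde y_i=Z_iw_i+\tilde\varepsilon_i,
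\]
where the rows of $Z_i$ are independent $\Nor(0,\Sigma_U)$ vectors and $\tilde\varepsilon_i\sim\Nor(0,\sigma^2I)$. These are independent of the components of $X_i(I-\Pi)$ and $\varepsilon_i$ in $X_iU$. For a set $H$ of predictors, $\Sigma_H$ vanishes on $H$. On $H^c$ it is a Schur complement of $\Sigma$, with eigenvalues in $[1/\kappa,\kappa]$. Thus $v(H)\le\kappa v_H$, where $v_H=\sigma^2+\sum_{k\notin H}\gamma_k$.

\begin{lemma}
\label{lem:score}
Take at least $m/2$ clusters, chosen as a function of the $X_i\Pi$. Let $\bar w$ be the average of their $w_i$, and put $e=\tilde y-Z\bar w$. Conditionally on a likely event for the $u_i$, each fixed $a$ satisfies
\[
|a^\top Z^\top e|\lesssim\|a\|_U\sqrt{v(U)}\left\{\sqrt{Nx}+x\sqrt{\log(mp)}\right\}
\]
with probability at least $1-2e^{-x}$.
\end{lemma}
\begin{proof}
Given the $u_i$, a row of cluster $i$ contributes a product of centered Gaussians with mean $a^\top\Sigma_U(w_i-\bar w)$. These means sum to zero. The two factors have variances $\|a\|_U^2$ and $v_i=\sigma^2+\|w_i-\bar w\|_U^2$. By \eqref{eq:u}, the average of the $v_i$ is $O(v(U))$ and their maximum is $O(v(U)\log(mp))$. Apply (T3).
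\end{proof}

\begin{lemma}
\label{lem:refit}
Suppose $\dim U\lesssim s$, $v(U)\lesssim v$, and either $U=\{0\}$ or $n\ge45$. Run Algorithm~\ref{alg:est} with this $U$, taking $\hat b$ to be any function of the projected data. It is likely that at least $m/2$ clusters are retained and that
\[
\|\hat b-\bar w\|_U^2\lesssim vs\log p/N\quad\text{implies}\quad L_v(\hat\beta)\lesssim s\log p/N.
\]
\end{lemma}
\begin{proof}
Retention depends only on $X_i\Pi$. By the one-sided form of (T2), it fails with probability at most $e^{-n/32}\le1/4$. This gives the first claim.

Let $B$ be an orthonormal basis matrix for $U$, let $m'$ be the number of retained clusters, and let $(\cdot)^+$ denote the pseudoinverse. Then
\[
\hat\beta-\bar w=(I-\Pi)(\hat b-\bar w)+\frac1{m'}\sum_iB(X_iB)^+\{X_i(I-\Pi)(w_i-\hat b)+\varepsilon_i\}.
\]
The first term has squared norm at most $\kappa\|\hat b-\bar w\|_U^2$. Condition on the $X_i\Pi$, the $u_i$, and the projected data. The second term is then a centered Gaussian vector in $U$, whose covariance has norm at most
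\[
\frac{C}{m^2n}\sum_i(\sigma^2+\|w_i-\hat b\|_U^2)\lesssim\frac vN.
\]
By (T1), $\|\hat\beta-\bar w\|^2\lesssim vs\log p/N$. Finally, it is likely that $(\bar w_k-\beta_k)^2\lesssim\gamma_k\log p/m$ for all $k$, and at most $s$ of the $\gamma_k$ are nonzero.
\end{proof}

\begin{lemma}
\label{lem:cov}
Let $g_1,\dots,g_m$ be independent copies of a Gaussian vector in a space of dimension $d$, with $m\ge C(d+x)$. With probability at least $1-2e^{-x}$, every set $\mathcal I$ of at least $3m/4$ indices satisfies $\sum_{i\in\mathcal I}g_ig_i^\top\succeq(m/400)\E g_1g_1^\top$.
\end{lemma}
\begin{proof}
By \eqref{eq:small} and (T5), for every $a$ at least $m/2$ indices satisfy $(a^\top g_i)^2\ge\E(a^\top g_1)^2/100$. At least $m/4$ of them lie in $\mathcal I$.
\end{proof}

\section{Proof of Theorem~\ref{thm:est}}
\label{app:est}

The analysis of Algorithm~\ref{alg:fs} adapts the dyadic argument of \citet{Zhang2011a} to moves of unequal cost. Its restricted isometry condition can fail here, since a single cluster may be small. We replace it by a lower bound on the residual sum of squares, proved with the small-ball method \citep{Koltchinskii2015}.

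\subsection{Preliminary Lemmas}

Put $v=\vd(c_0n)=\vd(h)$. Let $H^\star$ index the $h$ largest positive variances, or all of them if there are fewer. Define a set $\mathcal A$ of \emph{terms} as follows.
\begin{itemize}
\item Each $k\in S$ gives a term $a$ with vector $f_a=(\beta_kx_{ik})_{i\le m}$, weight $\omega_a=\beta_k^2$, and cost $1/s$. Here $x_{ik}$ is column $k$ of $X_i$. The term is \emph{covered} if $k\in F\cup H$.
\item Each $k\in H^\star$ gives a term $a$ with vector $f_a=(u_{ik}x_{ik})_{i\le m}$, weight $\omega_a=\gamma_k$, and cost $1/h$. It is covered if $k\in H$.
\end{itemize}
Weights and costs of sets are sums, so $\cost(\mathcal A)\le2$. For $B\subseteq\mathcal A$, put $e_B=y-\sum_{a\in\mathcal A\setminus B}f_a$.

\begin{lemma}
\label{lem:events}
There is $K\ge1$, depending on $\kappa$ but not on $A_0$, such that the following event is likely.
\begin{enumerate}
\item[(i)] $\|f_a\|^2\le KN\omega_a$ for all $a\in\mathcal A$.
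\item[(ii)] $4\|e_B\|^2\le KN\{v+\omega(B)\}$ for all $B\subseteq\mathcal A$.
\item[(iii)] $R(F,H)\ge(N/K)(v_H+\sum_{k\notin F\cup H}\beta_k^2)$ whenever $|F|\le(A_0+1)s$ and $|H|\le(A_0+1)h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on the $u_i$, with \eqref{eq:u} holding for every coordinate. The entries of $e_B$ are independent centered Gaussians. Their average variance is $O(v+\omega(B))$, and their maximum variance is $O(\{v+\omega(B)\}\log(mp))$. There are at most $4^s$ sets $B$. Hence (T1) with $x=C(s+\log p)$ and \eqref{eq:size2} give (ii). The same argument gives (i).

For (iii), \eqref{eq:small} and (T5) make it likely that, for every $k$ and every real $t$, at least $m/2$ clusters satisfy
\[
(w_{ik}-t)^2\ge\{\gamma_k+(\beta_k-t)^2\}/100.
\]
Condition on such $u_i$. Fix $(F,H)$, and for $b$ supported on $F\setminus H$ put
\[
D(b)=\sigma^2+\sum_{k\notin H}\{\gamma_k+(\beta_k-b_k)^2\}.
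\]
Weight each $k\notin H$ by its summand and take $t=b_k$ above. On average over the clusters, the inequality holds for at least half of the total weight. It therefore holds for at least a quarter of the weight in at least $m/3$ clusters. In each of these clusters, the entries of $\tilde y_i-Z_ib$ are centered Gaussians with variance at least $D(b)/(400\kappa)$.

Each projected cluster has at least $3n/4$ rows. So the expected number of entries of $\tilde y-Zb$ with square at least $D(b)/(1600\kappa)$ is at least $N/7$. The sets $\{(\tilde y,z):|\tilde y-z^\top b|\ge t\}$ have VC dimension $O(|F|+1)$. By (T5), with probability at least $1-2e^{-cN}$, the number is at least $N/14$ for every $b$. There are at most $(p+1)^{2(A_0+1)s}$ pairs $(F,H)$, so a union bound applies when $C_0$ is large. Since $R(F,H)=\min_b\|\tilde y-Zb\|^2$, (iii) follows.
\end{proof}

\begin{lemma}
\label{lem:greedy}
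For a sufficiently large $A_0$, the event in Lemma~\ref{lem:events} implies $v_H/K\le\hat v\le Kv$.
\end{lemma}
\begin{proof}
The first inequality is (iii). For the second, consider a state of the algorithm with residual $\xi$, $R=\|\xi\|^2$, and set $M$ of uncovered terms. Covered terms are orthogonal to $\xi$. Thus, if $R>KN\{v+\omega(B)\}$ for some $B\subseteq\mathcal A$, then (ii) gives
\[
\sum_{a\in M\setminus B}f_a^\top\xi=R-e_B^\top\xi\ge R/2.
\]
The addition corresponding to $a$ lowers $R$ by at least $(f_a^\top\xi)^2/\|f_a\|^2$. By the Cauchy--Schwarz inequality, (i), and (iii), these decreases sum to at least $R^2/\{4KN\omega(M)\}\ge R/(4K^2)$. Hence the chosen addition, if it has cost $z$, multiplies $R$ by at most
\begin{equation}
\label{eq:progress}
1-\frac{z}{4K^2\cost(M\setminus B)}.
\end{equation}
In particular $z\le4K^2\cost(M\setminus B)$.

Put $L=K^2+2$ and $C_1=4K^2(1+\log L)$. We divide the run into epochs. Suppose an epoch starts with uncovered set $M$. If $M$ is empty, then $R\le\|e_\emptyset\|^2\le KNv$ and we are done. Otherwise define
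\[
t_j=v+\min\{\omega(B):B\subseteq M,\ \cost(M\setminus B)\le2^j/s\},\qquad j\ge-1.
\]
Every term costs at least $1/s$, so initially $R\le\|e_M\|^2\le KNt_{-1}$. The uncovered set only shrinks. Hence \eqref{eq:progress} gives the following rule throughout the epoch: if $R\le KNt'$ and $t\ge\max(t_j,t'/L)$, then $R\le KNt$ after a further cost of at most $C_12^j/s$.

Let $j^\star$ be the first $j\ge0$ with $2^j/s\ge\cost(M)$, so that $t_{j^\star}=v$. Suppose first that $t_j>t_{j-1}/L$ for all $0\le j\le j^\star$. Repeated use of the rule gives $R\le KNv$ at a cost of at most $4C_1\cost(M)$, and we are done.

Otherwise let $J$ be the first index with $t_J\le t_{J-1}/L$. The rule gives $R\le KNt_{J-1}/L$ at a cost of at most $C_12^{J+1}/s$. End the epoch there, with uncovered set $M'$. Using (iii) and $v\le t_J$,
\[
v+\omega(M')\le(1+K^2)t_{J-1}/L<t_{J-1}.
\]
By the definition of $t_{J-1}$, this forces $\cost(M\setminus M')>2^{J-1}/s$. So the epoch costs less than $4C_1\cost(M\setminus M')$.

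Summing over epochs, $R\le KNv$ after a total cost of at most $4C_1\cost(\mathcal A)\le8C_1$. Take $A_0=8C_1$. Later additions cannot increase $R$.
\end{proof}

\subsection{Proof of Main Result}

By Lemma~\ref{lem:greedy}, $v(H)\lesssim\hat v\lesssim v$. Lemma~\ref{lem:score} and \eqref{eq:size2} make it likely that
\begin{equation}
\label{eq:grad}
\|Z^\top(\tilde y-Z\bar w)\|_\infty\lesssim\sqrt{N\hat v\log p}.
\end{equation}
The vector $\bar w$ is supported on $S$. It is also likely that $\|Za\|^2\gtrsim N\|a\|^2$ for all $a$ supported on $H^c$ with $\|a\|_1\le4\sqrt s\|a\|$ \citep{Raskutti2010}. Under this condition, a lasso penalty $\Lambda$ that is at least four times the left side of \eqref{eq:grad} gives squared error $O(s\Lambda^2/N^2)$ \citep{Bickel2009}. For a large $A_1$ we obtain
\begin{equation}
\label{eq:lasso}
\|(\hat b-\bar w)_{H^c}\|^2\lesssim\hat vs\log p/N.
\end{equation}
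Lemma~\ref{lem:refit} completes the proof. It applies because $H\ne\emptyset$ requires $n\ge1/c_0\ge45$. \qed

\section{Proof of Theorem~\ref{thm:sel}}
\label{app:sel}

Condition on batch 1 and on the event $v_H\lesssim\hat v\lesssim v$. Put $S'=S\setminus H$, and note that $\log2\le\ell\le2\log p$.

\subsection{Preliminary Lemma}

\begin{lemma}
\label{lem:coord}
For $k\in S\cup H$, let $\tilde\beta_k$ be the coefficient computed in step 2 of Algorithm~\ref{alg:sel} with $T=S'$. For $\log2\le x\le2\log p$, with probability at least $1-Ce^{-x}$,
\[
(\tilde\beta_k-\beta_k)^2\lesssim(\hat v+n\gamma_k)x/N.
\]
\end{lemma}
\begin{proof}
Project out $H\setminus\{k\}$ and put $G=S'\setminus\{k\}$. Write $Z_k=Z_G\alpha+\zeta$, where $\zeta$ is independent of $Z_G$ and has independent Gaussian entries with a common variance in $[1/\kappa,\kappa]$. Let $P$ project onto the orthogonal complement of the columns of $Z_G$. Let $D$ be diagonal with entry $u_{ik}$ on the rows of cluster $i$. Then $\tilde y-Z\beta=e'+D\zeta$, where $e'$ is independent of $\zeta$, and
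\[
\tilde\beta_k-\beta_k=\frac{\zeta^\top Pe'+\zeta^\top PD\zeta}{\zeta^\top P\zeta}.
\]
It is likely that the denominator is at least $cN$. By \eqref{eq:u}, (T1), and \eqref{eq:size2}, it is likely that $\|e'\|^2\lesssim N(v_H+\gamma_k)$. The first term of the numerator is conditionally Gaussian and hence $O(\sqrt x\|e'\|)$.

By (T4) and \eqref{eq:u}, the second term is at most a constant times
\[
|\tr(PD)|+\sqrt{N\gamma_kx}+x\sqrt{\gamma_k\log(mp)}.
\]
Given $P$, the trace is a centered Gaussian with variance at most $mn^2\gamma_k$, because each diagonal block of $P$ has trace at most $n$. It is therefore $O(n\sqrt{m\gamma_kx})$. Combine these bounds with \eqref{eq:size2}.
\end{proof}

\subsection{Proof of Main Result}

Apply Lemma~\ref{lem:coord} with $x=\ell$ on $S$ and with $x=2\log p$ on $H\setminus S$. By \eqref{eq:signal}, with probability at least $1-C\eta$,
\begin{equation}
\label{eq:oracle}
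|\tilde\beta_k-\beta_k|\le|\beta_k|/2\quad(k\in S),\qquad\tilde\beta_k^2\lesssim\hat v\log p/N\quad(k\in H\setminus S).
\end{equation}

\paragraph{Local Search}
This part follows the forward--backward analysis of \citet{Zhang2011b}. Project out $H$. Let $R(T)$ be the residual sum of squares of $\tilde y$ on $Z_T$, and let $b^T$ be the coefficient vector. Then $b^{S'}_k=\tilde\beta_k$ on $S'$. Let $\tilde e$ be the residual for $S'$. It is likely that $\|\tilde e\|^2\le\|\tilde y-Z\beta\|^2\lesssim N\hat v$.

For $k\notin S\cup H$, the column $Z_k$ is a linear combination of the columns of $Z_{S'}$ plus a Gaussian vector independent of $(Z_{S'},\tilde y)$. Put $\lambda_0=\hat v\log p$. Using this decomposition and (T2), it is likely that
\begin{equation}
\label{eq:reg}
\|Z^\top\tilde e\|_\infty\lesssim\sqrt{N\lambda_0},\qquad\|Za\|^2\asymp N\|a\|^2\ \text{ for all $4s$-sparse $a$ supported on $H^c$}.
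\end{equation}

Define $\Phi(T)=R(T)-R(S')+3\lambda|T|/4$. Expanding the sum of squares about $b^{S'}$ and using \eqref{eq:reg} gives $R(T)-R(S')\ge-C\lambda_0|T|$ for $|T|\le3s$. Expanding about $\bar w$ and using \eqref{eq:grad} and \eqref{eq:lasso} gives $R(T)-R(S')\le Cs\lambda_0$ for the initial set. Here we used that keeping the $s$ largest entries of $\hat b$ at most doubles its error.

For a large $A_2$, it follows that $\Phi\le\lambda s$ initially and that $\Phi(T)\ge\lambda|T|/2$ whenever $|T|\le3s$. Each move lowers $\Phi$ by at least $\lambda/4$. By induction $|T|\le2s$ throughout, and there are at most $4s$ moves.

At termination let $\xi$ be the residual. The stopping conditions give $|Z_k^\top\xi|\lesssim\sqrt{N\lambda}$ off $T$ and $|b^T_k|\gtrsim\sqrt{\lambda/N}$ on $T$. With $\Delta=b^T-b^{S'}$,
\[
cN\|\Delta\|^2\le\|Z\Delta\|^2=\sum_{k\in T\setminus S'}\Delta_kZ_k^\top\tilde e-\sum_{k\in S'\setminus T}\Delta_kZ_k^\top\xi.
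\]
Each term in the first sum is at most $CA_2^{-1/2}N\Delta_k^2$ in magnitude. In the second sum $|\Delta_k|\ge|\beta_k|/2$, by \eqref{eq:oracle}. Choose $A_2$ large, and then the constant in \eqref{eq:signal}. Every term is then at most $cN\Delta_k^2/2$ in magnitude, so $\Delta=0$ and $T=S'$. By \eqref{eq:oracle}, a suitable $A_3$ now gives $\hat S=S$, with $b_k=\tilde\beta_k$ of the correct sign on $S$.

\paragraph{Effect Types}
Fix $k\in S$ and put $G=(H\cap S)\setminus\{k\}$ and $\epsilon=\sqrt{\ell/m}$. By \eqref{eq:size}, $\epsilon$ is as small as we wish. Define
\[
W=\Gamma+(\beta-b)(\beta-b)^\top,\qquad v'=\sigma^2+\tr(\Sigma_GW).
\]
Summing the bound of Lemma~\ref{lem:coord} over $S'$ gives $\|(\beta-b)_{S'}\|^2\lesssim\hat v$. Hence $v'\lesssim\hat v+W_{kk}$.

Let $a^\star$ be the population version of the vector $a$ in step 3. On $S$, the vector $\Sigma_Ga^\star=\Sigma a^\star$ has a single nonzero entry, $\tau\in[1/\kappa,\kappa]$, in position $k$. Given the regressors, $a-a^\star$ is a centered Gaussian whose covariance has norm $O(1/N)$ on a likely event. Put $\mu=a^\top\Sigma_GW\Sigma_Ga$. Since $W$ is supported on $S\times S$, (T1) gives $\|a\|\lesssim1$ and
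\begin{equation}
\label{eq:mu}
\left(\sqrt\mu-\tau\sqrt{W_{kk}}\right)^2\lesssim\frac{\ell}{N}\tr(\Sigma_GW\Sigma_G)\lesssim\frac{\epsilon^2v'}{n}
\end{equation}
with probability at least $1-Ce^{-\ell}$.

Given $u_i$, the two averages in step 4 are independent. Each has mean $a^\top\Sigma_G(w_i-b)$ and variance $O(\{\sigma^2+\|w_i-b\|_G^2\}/n)$. Their product therefore has mean $\mu$ and, by the Gaussian fourth moment bound, second moment $O((\mu+v'/n)^2)$. By (T6), with probability at least $1-2e^{-\ell}$,
\[
|\hat\mu_k-\mu|\lesssim\epsilon(\mu+v'/n).
\]

If $\gamma_k=0$, Lemma~\ref{lem:coord} gives $W_{kk}\lesssim\epsilon^2\hat v/n$. Then $\hat\mu_k\le A_4\epsilon\hat v/n$ for a large $A_4$. If $\gamma_k>0$, the last two displays give $\hat\mu_k\ge cW_{kk}-C\epsilon\hat v/n$. Since $W_{kk}\ge\gamma_k$, this exceeds the threshold by \eqref{eq:signal}. A union bound over $S$ completes the proof. \qed

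\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Let $X$ be the design of one cluster and $V=\sigma^2I+X\Gamma X^\top$. We first show that, for every unit vector $a$ and $x=Xa$,
\begin{equation}
\label{eq:info}
\E(x^\top V^{-1}x)^2\lesssim n^2/v^2.
\end{equation}
Write $X=G\Sigma^{1/2}$, $\tilde\Gamma=\Sigma^{1/2}\Gamma\Sigma^{1/2}$, and $\tilde a=\Sigma^{1/2}a$. Put $\Gamma'=\tilde\Gamma-\tilde\Gamma\tilde a\tilde a^\top\tilde\Gamma/(\tilde a^\top\tilde\Gamma\tilde a)$, omitting the second term if its denominator vanishes. Then $0\preceq\Gamma'\preceq\tilde\Gamma$ and $\Gamma'\tilde a=0$. By interlacing, the eigenvalues of $\Gamma'$ satisfy $\lambda'_j\ge\lambda_{j+1}(\Gamma)/\kappa$. Set $d=2n+6$ and $\pi_j=\min(\lambda'_j,\lambda'_d)$, taking $\lambda'_d=0$ if $d>p$. Then
\[
V\succeq\sigma^2I+\sum_j\pi_jg_jg_j^\top,
\]
where the $g_j$ are independent standard Gaussian vectors, independent of $x$.

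The sum $t=\sum_j\pi_j$ is at least $(v-\sigma^2)/\kappa$, and each $\pi_j$ is at most $t/d$. If $t>0$, the vector $\pi$ is thus a convex combination of vectors with $d$ entries equal to $t/d$ and the rest zero. The map $D\mapsto(x^\top D^{-1}x)^2$ is convex. For a Wishart matrix $D$ with $d$ degrees of freedom, $\|x\|^2/(x^\top D^{-1}x)\sim\chi^2_{n+7}$ independently of $x$. Consequently
\[
\E(x^\top V^{-1}x)^2\le\frac{d^2}{t^2}\,\frac{\kappa^2n(n+2)}{(n+5)(n+3)}\lesssim\frac{n^2}{t^2}.
\]
The bound $O(n^2/\sigma^4)$ is immediate, and the smaller of the two gives \eqref{eq:info}.

By \eqref{eq:info}, shifting $\beta$ by $\Delta$ gives a Kullback--Leibler divergence of at most $CN\|\Delta\|^2/v$. Adding an independent random effect of variance $\gamma$ to the predictor with column $x$ gives divergence
\[
\frac m2\E\{\gamma x^\top V^{-1}x-\log(1+\gamma x^\top V^{-1}x)\}\lesssim\frac{mn^2\gamma^2}{v^2}.
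\]
Fano's inequality now yields (b) and (c). For (a), the sparse Varshamov--Gilbert bound provides $\exp(cs\log p)$ sets of $\lfloor s/2\rfloor$ null predictors whose symmetric differences have size at least $cs$. Give the members of each set the coefficient $(c'v\log p/N)^{1/2}$, with $c'$ small, and apply Fano's inequality again. \qed

\section{Proof of Theorem~\ref{thm:exh}}
\label{app:exh}

Let $w_i^0$ be $\beta$ plus the component of $u_i$ along the $r$ leading eigenvectors of $\Gamma$. These vectors lie in a fixed subspace $U^0$ of dimension at most $r+1$, supported on $S$. By \eqref{eq:u} and (T1), it is likely that $\sum_i\|y_i-X_iw_i^0\|^2\le C_2Nv$.

On the first batch, search for a subspace $U$ of dimension at most $r+1$, supported on at most $s$ coordinates, and vectors $\hat w_i\in U$ with $\sum_i\|y_i-X_i\hat w_i\|^2\le2C_2Nv$. A solution exists on the event above, and every solution satisfies
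\begin{equation}
\label{eq:fit}
\sum_i\|X_i(\hat w_i-w_i^0)\|^2\lesssim Nv.
\end{equation}

Consider a fixed subspace $E$ of dimension at most $2r+2\le n/16$. By the one-sided form of (T2), the smallest singular value of $X_i$ on $E$ is below $\sqrt{n/\kappa}/2$ with probability at most $e^{-n/32}$. This happens in at least $m/4$ clusters with probability at most $2^me^{-N/128}\le e^{-N/256}$, since $n\ge1/c$ is large.

It is likely that $\max_i\|X_i\|\lesssim\sqrt{Np}$. Among such subspaces supported on at most $2s$ coordinates, the orthonormal bases have a net of radius $c/\sqrt{Np}$ and size $\exp\{Crs\log(Np)\}$. By a union bound, it is likely that every such subspace has at least $3m/4$ clusters in which the smallest singular value is at least $\sqrt{n/\kappa}/4$.

Apply this to $E=U+U^0$, and let $\mathcal I$ be the resulting set of clusters. By \eqref{eq:fit}, $\sum_{i\in\mathcal I}\dist^2(w_i^0,U)\lesssim mv$. Let $P$ be the orthogonal projection onto $U^\perp$. Lemma~\ref{lem:cov} gives $\tr(P\E w_1^0w_1^{0\top})\lesssim v$. The remaining eigenvalues of $\Gamma$ sum to at most $v$, so $v(U)\lesssim v$.

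On the second batch, run Algorithm~\ref{alg:est} with this $U$, taking $\hat b$ to minimize $\|\tilde y-Zb\|^2$ over $s$-sparse $b$. Then $\Delta=\hat b-\bar w$ satisfies $\|Z\Delta\|^2\le2\Delta^\top Z^\top e$. Apply (T2) and Lemma~\ref{lem:score} with $x=Cs\log p$, using a $1/2$-net in the seminorm $\|\cdot\|_U$ on each support of size $2s$. It is likely that every $2s$-sparse $a$ satisfies
\[
\|Za\|^2\gtrsim N\|a\|_U^2,\qquad|a^\top Z^\top e|\lesssim\|a\|_U\sqrt{Nvs\log p}.
\]
Hence $\|\Delta\|_U^2\lesssim vs\log p/N$, and Lemma~\ref{lem:refit} applies. \qed

\section{Proof of Theorem~\ref{thm:sq}}
\label{app:sq}

We use Hermite expansions along hidden directions \citep{Diakonikolas2017,Damian2024} and the moment method of \citet{Brennan2021}. The directions have a continuous distribution, as in \citet{Diakonikolas2023}, which lets the bound survive as $\sigma\to0$.

Choose three disjoint blocks of $q^2$ predictors, none containing predictor 1. Independently in each block $j$, choose a uniform subset of size $q$ and a uniform unit vector $\nu_j$ supported on it. With $t$ uniform on $\{0,\theta\}$, set
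\[
\Gamma=\sum_{j=1}^3\nu_j\nu_j^\top,\qquad\beta=te_1+\theta\sum_{j=1}^3\nu_j,
\]
where $e_1$ is the first coordinate vector. Let $P_{\nu,t}$ be the law of one cluster $(X,y)$. Let $P'_{\nu,t}$ be its law when $\beta=te_1$ instead. Under $P'_{\nu,t}$,
\[
y^\circ:=y-tXe_1=Yg+\varepsilon,\qquad Y=X(\nu_1,\nu_2,\nu_3),\qquad g\sim\Nor(0,I_3).
\]
The matrix $Y$ is standard Gaussian, so the joint law of $(Y,y^\circ)$ does not depend on $\nu$ or $t$. Let $Q_t$ be the law under which $X$ and $y^\circ$ have the same marginals but are independent. The likelihood ratio $\Lambda_\nu=dP'_{\nu,t}/dQ_t$ is the conditional density of $y^\circ$ given $Y$ divided by its marginal density. Define $\chi(\nu,\nu')=\E_{Q_t}\Lambda_\nu\Lambda_{\nu'}-1$.

\subsection{Preliminary Lemma}

\begin{lemma}
\label{lem:chi}
For independent $\nu$ and $\nu'$, every $\sigma>0$, and every integer $1\le k\le q/(100n)$,
\[
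\E|\chi(\nu,\nu')|^k\le(Cnk/q)^{2k}.
\]
\end{lemma}
\begin{proof}
Put $\rho_j=\nu_j^\top\nu'_j$ and $\rho=\max_j|\rho_j|$. For fixed $y^\circ$, the likelihood ratio is a bounded function of $Y$. Expand it in the orthonormal Hermite polynomials $h_\alpha$ on $\R^{n\times3}$. Its coefficients are $\E[h_\alpha(Y)\mid y^\circ]$, computed under $P'_{\nu,t}$. Let $|\alpha_j|$ be the degree in column $j$. Since the blocks are disjoint,
\[
\chi(\nu,\nu')=\sum_{\alpha\ne0}\ \prod_{j=1}^3\rho_j^{|\alpha_j|}\ \E\left(\E[h_\alpha(Y)\mid y^\circ]\right)^2.
\]
By Jensen's inequality the last factor is at most one, whatever the value of $\sigma$. It vanishes for odd total degree because $(Y,y^\circ)$ and $(-Y,y^\circ)$ have the same law. Counting multi-indices and applying Taylor's theorem,
\begin{equation}
\label{eq:chi}
|\chi|\le\tfrac12\{(1-\rho)^{-3n}+(1+\rho)^{-3n}\}-1\le6n^2\rho^2(1-\rho)^{-5n}.
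\end{equation}
It is therefore enough to show that $\E\rho_1^{2k}(1-|\rho_1|)^{-5nk}\le(Ck/q)^{2k}$.

Let $J$ be the size of the intersection of the supports of $\nu_1$ and $\nu_1'$. Given $J$, we can write $\rho_1=\sqrt B\,\xi$. Here $B$ is the squared norm of $J$ coordinates of a uniform unit vector in $\R^q$, and $\xi$ is one coordinate of an independent such vector. The moments of $B$ and $\xi^2$ are at most those of $\chi_J^2/q$ and $\chi_1^2/q$. So the even moments of $q\rho_1$ are at most those of a sum of $J$ products of independent standard Gaussians. The variable $J$ is hypergeometric with mean one, so $\E z^J\le e^{z-1}$ for $z\ge1$. Hence
\[
\E e^{q|\rho_1|/2}\le2\E\cosh(q\rho_1/2)\le2\E(4/3)^{J/2}\le3.
\]

On the event $|\rho_1|\le1/2$ we have $(1-|\rho_1|)^{-5nk}\le e^{7nk|\rho_1|}\le e^{q|\rho_1|/4}$. Also $\rho_1^{2k}\le(8k/q)^{2k}e^{q|\rho_1|/4}$. This event therefore contributes at most $3(8k/q)^{2k}$.

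On its complement use $|\rho_1|\le|\xi|$ and $5nk\le q/20$. The density of $\xi$ at $x$ is at most $\sqrt q(1-x^2)^{(q-3)/2}$, and $(1-|x|)^{-1}\le2/(1-x^2)$. The contribution is at most
\[
\sqrt q\,2^{q/20}(3/4)^{(q-3)/2-q/20}\le Ce^{-q/12}\le(Ck/q)^{2k}.\qedhere
\]
\end{proof}

\subsection{Proof of Main Result}

Fix a query $\phi$, and write $P\phi$ for its expectation under a law $P$. Replacing $\phi$ by $1-\phi$ if necessary, assume $Q_0\phi\le1/2$. We show that $Q_0\phi$ is a valid answer under $P_{\nu,t}$ for most $\nu$. Put $\epsilon=1/(30\sqrt m)$.

For even $k\le q/(100n)$, the Cauchy--Schwarz inequality in $L^2(Q_t^{\otimes k})$ gives
\[
\E_\nu(P'_{\nu,t}\phi-Q_t\phi)^k=\left\langle\phi^{\otimes k},\E_\nu(\Lambda_\nu-1)^{\otimes k}\right\rangle\le(Q_t\phi)^{k/2}(\E\chi^k)^{1/2}.
\]
The interchanges of integration are valid because $\Lambda_\nu\ge0$ and $\E(\chi+4)^k<\infty$. Let $k$ be the largest even integer at most $c'q/(n\sqrt m)$, with $c'$ small. By Lemma~\ref{lem:chi} and Markov's inequality, $|P'_{\nu,t}\phi-Q_t\phi|\le\epsilon\sqrt{Q_t\phi}$ except with probability $\{Cnk/(\epsilon q)\}^k\le e^{-k}$. In that case
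\[
\left|\sqrt{P'_{\nu,t}\phi}-\sqrt{Q_t\phi}\right|\le\epsilon.
\]

Any two laws satisfy $|\sqrt{P\phi}-\sqrt{Q\phi}|^2\le\operatorname{KL}(P\,\|\,Q)$, by comparison with the Hellinger distance. The laws $P_{\nu,t}$ and $P'_{\nu,t}$ differ by a shift of $\theta$ in each coordinate of $g$. Their divergence is thus at most $3\theta^2/2\le3\epsilon^2/2$. Under $Q_t$, the vector $y^\circ$ is a mixture of $\Nor(0,(\sigma^2+\|g\|^2)I)$ laws. Since $\E\|g\|^{-2}=1$ in dimension three,
\[
\operatorname{KL}(Q_t\,\|\,Q_0)\le\frac{n\theta^2}2\E\|g\|^{-2}=\frac{\epsilon^2}2.
\]
Put $\pi=P_{\nu,t}\phi$. The three comparisons give $|\sqrt\pi-\sqrt{Q_0\phi}|\le3\epsilon$. Hence $\pi\le3/4$ and
\[
|\pi-Q_0\phi|\le\frac15\sqrt{\frac\pi m}+\frac1{100m}\le\max\left\{\frac1m,\sqrt{\frac{\pi(1-\pi)}m}\right\}.
\]

Let the oracle answer $Q_0\phi$ whenever that answer is valid, and answer exactly otherwise. Run the algorithm against the answers $Q_0\phi$. Its queries and its output are then independent of $(\nu,t)$, so it identifies $t$ with probability at most $1/2$. With probability at least $1-Me^{-k}$ all of these answers are valid, and the actual run is identical. \qed

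\section{Proof of Theorem~\ref{thm:above}}
\label{app:above}

Each round combines diagonal thresholding \citep{Johnstone2009} with a split moment estimator \citep{Kong2020}, applied after projecting out the current subspace.

Put $W=\Gamma+\beta\beta^\top$, which has rank at most $d=r+1$. Let $P_U$ be the orthogonal projection onto $U^\perp$. We maintain a subspace $U$ and a known number $t$ such that
\begin{equation}
\label{eq:inv}
U\text{ is supported on }S,\qquad\dim U\le d,\qquad\sigma^2+\tr(P_UW)\le t.
\end{equation}
Initially $U=\{0\}$ and $t=t_0$. There are $T$ rounds. Each uses two fresh batches of $m'=\lfloor m/(4T)\rfloor$ clusters and replaces $t$ by $t/2+C\sigma^2$. The bounds below use $x=C\log(pT)$, so they hold in all rounds with probability at least $1-C/p$.

\paragraph{Enlargement}
Project out $U$ and put $W'=P_UWP_U$. This matrix is supported on $S\times S$, has rank at most $d$, and has trace at most $t$. In each cluster, average $\tilde yz$ over each of two halves of the rows $(\tilde y,z)$ to obtain vectors $a_i$ and $a_i'$. Given $w_i$ they are independent with mean $P_Uw_i$, and their coordinates have variance $O(\{\sigma^2+\|P_Uw_i\|^2\}/n)$. Thus $a_{ik}a'_{il}$ has mean $W'_{kl}$ and second moment $O((W'_{kk}+t/n)(W'_{ll}+t/n))$. By (T6), entrywise medians of means give a symmetric matrix $\hat W$ with
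\[
|\hat W_{kl}-W'_{kl}|\le\epsilon\sqrt{(W'_{kk}+t/n)(W'_{ll}+t/n)},\qquad\epsilon=C\sqrt{\log(pT)/m'}.
\]
The condition on $m$ makes $\delta=\epsilon(1+s/n)$ an arbitrarily small constant.

Let $K=\{k:\hat W_{kk}>\epsilon t/n\}$, and set the entries of $\hat W$ outside $K\times K$ to zero. Then $K\subseteq S$ and $\sum_{k\notin K}W'_{kk}\le4\epsilon st/n\le4\delta t$. The Frobenius error on $K\times K$ is at most $\delta t$. Elsewhere it is at most $\sqrt{8\delta}\,t$, because $(W'_{kl})^2\le W'_{kk}W'_{ll}$.

Let $U'$ be spanned by the eigenvectors of $\hat W$ for its $d$ largest positive eigenvalues, or for all of them if there are fewer. The variational characterization of these eigenvectors gives
\[
\tr(P_{U'}W')\le2\sqrt d\,\|\hat W-W'\|_F\lesssim\sqrt\delta\,t.
\]
Hence $E=U+U'$ is supported on $S$, has dimension at most $2d$, and satisfies
\[
t_E:=\sigma^2+\tr(P_EW)\le\sigma^2+C\sqrt\delta\,t.
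\]

\paragraph{Pruning}
In the second batch, retain clusters as in step 1 of Algorithm~\ref{alg:est}, with $E$ in place of $U$. At least half are retained, and retention is independent of the $w_i$. Let $\hat w_i\in E$ be the least squares coefficient in cluster $i$. Given $w_i$ and $X_i$ on $E$, the error $\hat w_i-w_i$ is $-P_Ew_i$ plus a centered Gaussian vector in $E$. The covariance of that vector has norm $O(\{\sigma^2+\|P_Ew_i\|^2\}/n)$. Since $m'\ge C\log^2(pT)$, (T1) gives $\sum_i\|\hat w_i-w_i\|^2\lesssim m't_E$.

Let the new $U\subseteq E$ minimize $\sum_i\dist^2(\hat w_i,U)$ over subspaces of dimension at most $d$. It is computed by a singular value decomposition, and it is also optimal among subspaces not contained in $E$. The range of $W$ is one such subspace and contains every $w_i$. The triangle inequality therefore gives $\sum_i\dist^2(w_i,U)\lesssim m't_E$. By Lemma~\ref{lem:cov},
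\[
\sigma^2+\tr(P_UW)\le Ct_E\le t/2+C\sigma^2
\]
when $\delta$ is small. This restores \eqref{eq:inv}.

\paragraph{Final Estimate}
After $T$ rounds, $t\lesssim\sigma^2$. Run Algorithm~\ref{alg:est} with this $U$ on the remaining clusters, which number at least $m/2$ and satisfy \eqref{eq:size}. Take $\hat b$ to be the average of $\tilde yz$ over all projected rows, with all but its $s$ largest entries in magnitude set to zero. By (T3), the average is within $C\sqrt{\sigma^2\log p/N}$ of $P_U\bar w$ in every coordinate. That vector is supported on $S$, so
\[
\|\hat b-\bar w\|_U^2\le\|\hat b-P_U\bar w\|^2\lesssim\sigma^2s\log p/N.
\]
Lemma~\ref{lem:refit} completes the proof. \qed

\end{document}
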